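\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm,braket,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand\bzero{\mathbf{0}} \newcommand\bone{\mathbf{1}}
\newcommand\be{\mathbf{e}} \newcommand\bef{\mathbf{f}}
\newcommand\bp{\mathbf{p}} \newcommand\bv{\mathbf{v}}
\newcommand\bx{\mathbf{x}} \newcommand\bA{\mathbf{A}}
\newcommand\bB{\mathbf{B}} \newcommand\bC{\mathbf{C}}
\newcommand\bD{\mathbf{D}} \newcommand\bE{\mathbf{E}}
\newcommand\bF{\mathbf{F}} \newcommand\bG{\mathbf{G}}
\newcommand\bI{\mathbf{I}} \newcommand\bQ{\mathbf{Q}}
\newcommand\bS{\mathbf{S}} \newcommand\bU{\mathbf{U}}
\newcommand\bV{\mathbf{V}} \newcommand\bW{\mathbf{W}}
\newcommand\bX{\mathbf{X}} \newcommand\bY{\mathbf{Y}}
\newcommand\bZ{\mathbf{Z}}
\newcommand\btheta{\boldsymbol{\theta}}
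\newcommand\blambda{\boldsymbol{\lambda}}
\newcommand\tblambda{\tilde{\boldsymbol{\lambda}}}
\newcommand\mcH{\mathcal{H}} \newcommand\mcI{\mathcal{I}}
\newcommand\mcL{\mathcal{L}} \newcommand\mcP{\mathcal{P}}
\newcommand\mcS{\mathcal{S}} \newcommand\mcT{\mathcal{T}}
\newcommand\mcV{\mathcal{V}}

\begin{document}

\title{Zero Duality Gap for VQEC:\\
Depth Sublinear in the Number of Constraints and Independent of the Number of Qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The variational quantum eigensolver with constraints (VQEC) replaces the variable of an exponentially large linear program (LP) over the probability simplex by the output distribution of a variational quantum circuit (VQC). The available optimality bound, due to Le and Kekatos, concerns only the dual value and rests on an assumed approximation property of the VQC. This work gives unconditional guarantees on the primal value for the VQC used by those authors, which alternates $R_Y$ rotations with CZ gates on all pairs of qubits. For any feasible LP with $M$ constraints, we prove that depth $O(M\log\log M/\log M)$ makes the optimality and duality gaps exactly zero, for any number $n$ of qubits and without ancillas. We also prove that depth $\Omega(M/\log M)$ is necessary in the worst case whenever $M<2^n$, and that this order suffices if $n\leq M^{1-\delta}$ for a fixed $\delta>0$. At smaller depths, the primal gap can be half the range of the cost even though the dual value is exact. As a consequence, the assumed approximation property is proved, with an accuracy that is optimal up to a doubly logarithmic factor.
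\end{abstract}

\maketitle

\section{Introduction}

The variational quantum eigensolver (VQE) minimizes the expectation of an observable over the states of a variational quantum circuit (VQC)~\cite{peruzzo}. Le and Kekatos~\cite{LK} extended it to problems with constraints. Their method, termed VQEC, searches for a saddle point of a Lagrangian function over the VQC parameters and the multipliers. With diagonal observables on $n$ qubits, the underlying problem is a linear program (LP) over probability mass functions (PMFs) of length $2^n$. A shallow VQC generates only a thin subset of these PMFs. One must therefore ask how much optimality is lost, and whether the sought saddle point exists at all.

The main theorem of~\cite{LK} compares the optimal \emph{dual} values of the LP and its variational form. If the VQC approximates every PMF entrywise within $\epsilon$, the two values differ by at most $\epsilon$ times a combination of $\ell_1$-norms of the problem data. These norms can be of order $2^n$, and the attainable $\epsilon$ is left as an open question. Zero duality gap is obtained only if the set of generated PMFs is convex, which for the VQC of~\cite{LK} requires exponential depth. The analysis follows~\cite{eisen}, and belongs to a line of work on constrained learning in which gaps are bounded through an assumed richness of the parameterization~\cite{chamon,elenter}. References~\cite{qslack,LWK} develop variational quantum methods for wider classes of conic programs. We are not aware of earlier work determining the depth at which the variational problem becomes exact.

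An LP with $M$ constraints over the simplex has a minimizer with at most $M+1$ nonzero entries, so the question is related to sparse state preparation. A state with $K$ nonzero amplitudes can be prepared without ancillas by $O(nK)$ gates~\cite{GH}, and even by $O(nK/\log n+n)$ gates~\cite{LiLuo}. The layout of those circuits depends on the support of the state, whereas a VQC is fixed before the solution is known. Reference~\cite{IK} compiles general circuits into two fixed hardware-efficient VQCs, different from the one in~\cite{LK}, at $O(n^2)$ layers per CNOT gate. Even at one layer per gate, this route would give depth $O(nM/\log n+n)$. In the other direction, the discretization argument of~\cite{LiLuo} adapts to a lower bound of order $M/\log(nM)$, which becomes void for large $n$. We remove the dependence on $n$ from both sides.

\subsection{Contributions}

This work makes four contributions, of which the second and third are the main ones.

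\emph{c1)} Section~\ref{subsec:dual} sharpens the dual bound of~\cite{LK} for arbitrary VQCs by replacing $\ell_1$-norms with ranges. It also notes that the dual value is always exact for the two-local VQC of~\cite{LK}, so that any loss is confined to the primal problem.

\emph{c2)} Section~\ref{subsec:primal} proves that this VQC has no primal loss at depth $O(M\log\log M/\log M)$ for all $n$, and at depth $O_\delta(M/\log M)$ if $n\leq M^{1-\delta}$. The LP is only required to be feasible. The key step stores many bits in each rotation angle and retrieves them exactly.

\emph{c3)} Section~\ref{subsec:converse} proves that depth $\Omega(M/\log M)$ is necessary for all $M<2^n$. The required depth is thus determined up to a constant factor if $n\leq M^{1-\delta}$, and up to a factor $O(\log\log M)$ otherwise.

\emph{c4)} Section~\ref{subsec:fixed} considers a given depth $d$. It proves the approximation assumption of~\cite{LK} with $\epsilon=O(\log\log d/(d\log d))$, shows that this is nearly optimal, and bounds the primal gap with only logarithmic dependence on $M$.

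Section~\ref{sec:conclusions} lists open questions. The proofs are collected in the Appendix.

Regarding \emph{notation}, boldface letters stand for vectors and matrices, $\imath$ is the imaginary unit, and $\log$ has base two. Entries of $2^n$-long vectors are indexed by binary strings $z$, and $\be_z$ is a canonical vector. The Pauli matrices on qubit $i$ are $\bX_i,\bY_i,\bZ_i$, and $\bY^{\mcS}:=\prod_{i\in\mcS}\bY_i$; likewise for $\bX^\mcS$ and $\bZ^\mcS$. A vector is $K$-sparse if at most $K$ of its entries are nonzero. Constants in $O(\cdot)$ are absolute, and those in $O_\delta(\cdot)$ depend only on $\delta\in(0,1)$.

\section{Problem Formulation}\label{sec:problem}

Let $n\geq2$ and $N=2^n$, and let $\mcP$ be the probability simplex in $\mathbb{R}^N$. Given $\bef_0\in\mathbb{R}^N$ and $\bF=[\bef_1~\cdots~\bef_M]$, consider the LP
\begin{align}\label{eq:lp}
P^*:=\min_{\bp\in\mcP}~&~\bef_0^\top\bp\\
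\mathrm{s.to}~&~\bF^\top\bp\leq\bzero\nonumber
\end{align}
which is assumed feasible throughout. Its dual function $D(\blambda)$ is the smallest entry of $\bef_0+\bF\blambda$, and its dual value $D^*:=\max_{\blambda\geq\bzero}D(\blambda)$ equals $P^*$.

A VQC with state $\ket{\bx(\btheta)}$ generates the PMF with entries $p_z(\btheta)=|\braket{z|\bx(\btheta)}|^2$. The variational form of~\eqref{eq:lp} is
\begin{align}\label{eq:var}
P_\theta^*:=\inf_{\btheta}~&~\bef_0^\top\bp(\btheta)\\
\mathrm{s.to}~&~\bF^\top\bp(\btheta)\leq\bzero.\nonumber
\end{align}
Its Lagrangian function, dual function, and dual value are
\begin{gather*}
\mcL_\theta(\btheta;\blambda):=(\bef_0+\bF\blambda)^\top\bp(\btheta),\\
D_\theta(\blambda):=\inf_{\btheta}\mcL_\theta(\btheta;\blambda),\qquad D_\theta^*:=\sup_{\blambda\geq\bzero}D_\theta(\blambda).
\end{gather*}
Since $D\leq D_\theta$, weak duality gives
\begin{equation}\label{eq:chain}
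P^*=D^*\leq D_\theta^*\leq P_\theta^*.
\end{equation}
If $(\btheta,\blambda)$ is a saddle point of $\mcL_\theta$, then $\btheta$ solves~\eqref{eq:var} and $P_\theta^*=D_\theta^*$. For $t\geq 0$, we also need the tightened LP
\begin{equation}\label{eq:tight}
V(t):=\min\{\bef_0^\top\bp:~\bp\in\mcP,~\bF^\top\bp\leq-t\bone\}.
\end{equation}

The result we improve upon uses the following hypothesis, which is Assumption~3 in~\cite{LK}.

\begin{assumption}\label{as:eps}
Each $\bp\in\mcP$ lies within $\ell_\infty$-distance $\epsilon$ of some $\bp(\btheta)$.
\end{assumption}

Let $L:=\max_{m\geq1}\|\bef_m\|_1$. Suppose Assumption~\ref{as:eps} holds, and that~\eqref{eq:var} and the LP~\eqref{eq:tight} with $t=\epsilon L$ are strictly feasible. Theorem~2 of~\cite{LK} then states that
\begin{equation}\label{eq:old}
D^*\leq D_\theta^*\leq D^*+\epsilon\|\bef_0\|_1+\epsilon L\|\tblambda\|_1
\end{equation}
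where $\tblambda$ is an optimal multiplier vector of the tightened LP.

The VQC analyzed and tested in~\cite{LK} is the \emph{two-local VQC} with full entanglement. At depth $d$ it has $nd$ parameters and prepares
\begin{equation}\label{eq:vqc}
\ket{\bx(\btheta)}=\bW(\btheta_d)\,\bE\,\bW(\btheta_{d-1})\cdots\bE\,\bW(\btheta_1)\ket{0}.
\end{equation}
Here $\bW(\btheta_\ell)=\prod_i\exp(-\imath\theta_{\ell,i}\bY_i)$ is a rotation block, and $\bE$ is the product of the CZ gates on all pairs of qubits. Let $\mcP_d$ be the compact set of PMFs generated by~\eqref{eq:vqc}. Because $\bE\ket{0}=\ket{0}$, we have $\mcP_d\subseteq\mcP_{d+1}$. Choosing angles in $\{0,\pi/2\}$ shows that $\mcP_1$ contains all corners $\be_z$ of $\mcP$; see~\cite[Lemma~1]{LK}.

\section{Performance Analysis}\label{sec:analysis}

This section examines the two inequalities in~\eqref{eq:chain}. The first can be handled by an elementary argument. The second occupies the rest of the paper.

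\subsection{The Dual Gap}\label{subsec:dual}

Let $R_m$ be the range of $\bef_m$, that is, its largest entry minus its smallest. Set $R:=\max_{m\geq1}R_m$.

\begin{lemma}\label{le:dual}
Consider any VQC that approximates each corner of $\mcP$ within $\ell_\infty$-distance $\epsilon\geq0$. If~\eqref{eq:tight} is feasible for some $t\geq\epsilon R$, with optimal multiplier vector $\tblambda$, then
\begin{equation}\label{eq:newdual}
D^*\leq D_\theta^*\leq D^*+\epsilon R_0+\epsilon R\|\tblambda\|_1.
\end{equation}
In particular, the two-local VQC has $D_\theta^*=D^*$ at every depth.
\end{lemma}

Since $R_m\leq\|\bef_m\|_1$, taking $t=\epsilon L$ recovers~\eqref{eq:old}. For data with entries $\pm1$, the error term shrinks by a factor of at least $N/2$. Lemma~\ref{le:dual} also shows that the dual value cannot distinguish a deep two-local VQC from a single block of rotations. For this VQC, the duality gap $P_\theta^*-D_\theta^*$ coincides with the primal gap $P_\theta^*-P^*$, which we study next.

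\subsection{Closing the Primal Gap}\label{subsec:primal}

\begin{theorem}\label{th:exact}
There are constants $C$ and $C_\delta$ with the following property. Let $n\geq2$ and $M\geq4$, and suppose that either
\begin{subequations}\label{eq:depth}
\begin{align}
&d\geq C\,\frac{M\log\log M}{\log M},\quad\text{or}\\
&d\geq C_\delta\,\frac{M}{\log M}\quad\text{and}\quad n\leq M^{1-\delta}.
\end{align}
\end{subequations}
Then $\mcP_d$ contains all $(M+1)$-sparse PMFs, and every feasible LP~\eqref{eq:lp} with at most $M$ constraints satisfies
\[P_\theta^*=D_\theta^*=P^*.\]
Moreover, $\mcL_\theta$ has a saddle point, and $\bp(\btheta)$ solves~\eqref{eq:lp} at every saddle point $(\btheta,\blambda)$.
\end{theorem}

Theorem~\ref{th:exact} needs neither Assumption~\ref{as:eps}, nor strict feasibility, nor convexity of $\mcP_d$. Its proof passes through a more convenient circuit model. A \emph{move} is either a tensor product of single-qubit unitaries, or a rotation $\exp(\imath\phi\bB)$ about a Pauli string $\bB$ of any weight. The two-local VQC is real and its entangler cannot be restricted to selected qubits. Still, it simulates each move on $n-1$ qubits in constant depth.

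\begin{lemma}\label{le:simulate}
Suppose every $K$-sparse state on $n-1$ qubits can be prepared from $\ket0$ by at most $T$ moves. Then $\mcP_d$ contains all $K$-sparse PMFs whenever $d\geq35(T+1)$.
\end{lemma}

The support of a $K$-sparse state may take about $nK$ bits to describe, while a move has only $O(n)$ angles. To use $o(K)$ moves, we let each angle carry many bits. The next lemma does so without incurring any error.

\begin{lemma}\label{le:erase}
Split $n$ qubits into an address register of $k\geq1$ qubits and a data register. Assign a data string $y(j)$ to each address $j$. There is a unitary that permutes the basis states up to phases, preserves the address, maps each $\ket{j,y(j)}$ to a multiple of $\ket{j,0}$, and takes
\begin{enumerate}
\item[a)] $O(2^k\log(k+1)/k)$ moves for any $n$;
\item[b)] $O_\delta(2^k/k)$ moves if $n\leq2^{(1-\delta)k}$.
\end{enumerate}
\end{lemma}

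Bits packed into an angle $\phi$ can be exposed by rotating through integer multiples $\mu\phi$. Repeating the rotation $\mu$ times would cancel the savings. Instead, we store the angles in a code of constant rate in which each symbol has many disjoint recovery sets, and add up $\mu$ recoveries in a single pass. Such codes are known from private information retrieval~\cite{FVY}. Serving many queries in one pass over an encoded table is the idea behind the mass production theorem of Uhlig~\cite{uhlig} and its quantum versions~\cite{kretschmer,HKW}. Here the recoveries accumulate on the same qubit, so no extra registers are needed.

Lemma~\ref{le:erase} lets us merge many pairs of amplitudes at once, which leads to the following bound.

\begin{lemma}\label{le:sparse}
For $K\geq4$, every $K$-sparse state on $n\geq 1$ qubits can be prepared from $\ket0$ by $O(K\log\log K/\log K)$ moves. If $n\leq K^{1-\delta}$, then $O_\delta(K/\log K)$ moves suffice.
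\end{lemma}

\subsection{A Converse}\label{subsec:converse}

The depths in~\eqref{eq:depth} cannot be reduced much, no matter how many qubits, and hence parameters per block, are available.

\begin{theorem}\label{th:converse}
There is a constant $c>0$ with the following property. If $4\leq M<N$ and $1\leq d\leq cM/\log M$, there is an LP with $M$ constraints and $\bef_0\in\{0,1\}^N$ for which~\eqref{eq:var} is strictly feasible under the two-local VQC, yet
\[P_\theta^*>D_\theta^*=P^*.\]
If $M\leq\sqrt N$, the LP can be chosen so that $P^*=0$ and $P_\theta^*\geq1/2$.
\end{theorem}

For these LPs, the saddle point sought by VQEC does not exist. Let $d^*(n,M)$ be the least depth at which $P_\theta^*=P^*$ for all feasible LPs with $M$ constraints. For $4\leq M<N$, Theorems~\ref{th:exact} and~\ref{th:converse} give
\begin{equation}\label{eq:threshold}
\frac{cM}{\log M}<d^*(n,M)\leq\left\lceil\frac{CM\log\log M}{\log M}\right\rceil
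\end{equation}
and $d^*(n,M)=\Theta_\delta(M/\log M)$ if in addition $n\leq M^{1-\delta}$.

\subsection{VQCs of Given Depth}\label{subsec:fixed}

The depth is often dictated by the hardware. The next result addresses direction \emph{d3)} of~\cite{LK} by quantifying Assumption~\ref{as:eps}. It also gives a primal counterpart of~\eqref{eq:old} that remains informative for $M\gg d$.

\begin{theorem}\label{th:fixed}
There are constants $c_1,d_0>0$ such that the following holds for the two-local VQC with $d\geq d_0$, where
\[K_d:=\left\lfloor\frac{c_1d\log d}{\log\log d}\right\rfloor.\]
\begin{enumerate}
\item[a)] Assumption~\ref{as:eps} holds with $\epsilon=1/K_d$ for all $n$. If $n\geq3\log d$, it fails for $\epsilon<c_1/(d\log d)$.
\item[b)] Let $\eta:=\sqrt{\ln(M+2)/(2K_d)}$. If~\eqref{eq:tight} is feasible for some $t\geq\eta R$, with optimal multiplier vector $\tblambda$, then~\eqref{eq:var} is feasible and
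\[P^*\leq P_\theta^*\leq P^*+\eta R_0+\eta R\|\tblambda\|_1.\]
\end{enumerate}
\end{theorem}

\subsection{Discussion}

The next two remarks treat very few and very many constraints.

\begin{remark}\label{re:one}
For $M=1$, depth $d=3$ gives $P_\theta^*=P^*$ for every $n$; see Appendix~\ref{app:exact}. These are the values of $M$ and $d$ in setup S1) of~\cite{LK}, where exactness was observed numerically on one instance.
\end{remark}

\begin{remark}
As noted in~\cite{LK}, the set $\mcP_d$ is convex only if $\mcP_d=\mcP$. This forces $nd\geq N-1$ by dimension. Conversely, Lemmas~\ref{le:simulate} and~\ref{le:sparse} with $K=N$ and $\delta=1/2$ give $\mcP_d=\mcP$ at depth $O(N/n)$. The convexity assumption of~\cite[Theorem~1]{LK} therefore first holds at depth $\Theta(2^n/n)$.
\end{remark}

Our results concern global optima, and they do not assert that the VQEC iterations find one. The constants have not been optimized, so~\eqref{eq:depth} is a scaling law and not a design rule for small instances. Finally, the LPs of Theorem~\ref{th:converse} are unstructured, and special classes of LPs may need less depth.

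\section{Conclusions}\label{sec:conclusions}

For the two-local VQC, a conditional bound on the dual value has been replaced by the exact equality of the primal, dual, and LP values. The depth required in the worst case is governed by the number of constraints and grows sublinearly in it. Three questions remain open. \emph{d1)} We have not removed the factor $\log\log M$ in~\eqref{eq:threshold} when $n$ is comparable to or larger than $M$. \emph{d2)} Both bounds use the full entangler, and the threshold for other entanglement patterns is not addressed here. \emph{d3)} Now that saddle points are known to exist at moderate depth, it is natural to ask for which LPs primal-dual iterations reach them.

\appendix

\section{Proof of Lemma~\ref{le:dual}}

Strong duality for~\eqref{eq:tight} gives
\[V(t)=D(\tblambda)+t\|\tblambda\|_1\leq P^*+t\|\tblambda\|_1.\]
Since $V$ is convex on $[0,t]$ and $V(0)=P^*$, it follows that
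\begin{equation}\label{eq:sens}
V(s)\leq P^*+s\|\tblambda\|_1,\qquad 0\leq s\leq t.
\end{equation}
Fix $\blambda\geq\bzero$. The vector $\bef_0+\bF\blambda$ has range at most $R_0+R\|\blambda\|_1$, and some $\bp(\btheta)$ puts mass at least $1-\epsilon$ on its smallest entry. Hence
\[D_\theta(\blambda)\leq\epsilon R_0+D(\blambda)+\epsilon R\|\blambda\|_1.\]
The last two terms form the dual function of~\eqref{eq:tight} at level $\epsilon R$. Thus $D_\theta^*\leq\epsilon R_0+V(\epsilon R)$, and~\eqref{eq:newdual} follows from~\eqref{eq:chain} and~\eqref{eq:sens}. For the two-local VQC, take $\epsilon=t=0$.

\section{Proof of Lemma~\ref{le:simulate}}\label{app:simulate}

Number the qubits $0,\ldots,n-1$. We say that a matrix has \emph{cost} $r$ if it is a product of rotation blocks and at most $r$ copies of $\bE$. Such a matrix is real. Adjacent rotation blocks merge into one, so its action on $\ket0$ is realized by~\eqref{eq:vqc} at every depth $d\geq r+1$.

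\emph{Step 1: Rotations of constant cost.} We have $\bE^2=\bI$ and
\[\bA_i:=\bE\bY_i\bE=\bY_i\prod_{i'\neq i}\bZ_{i'}.\]
Therefore $\prod_i\exp(\imath\phi_i\bA_i)$ has cost $2$ for any angles. For a set $\mcS$ not containing $i$, let $\bA_i^\mcS$ be obtained from $\bA_i$ by replacing $\bZ$ with $\bX$ on $\mcS$. This replacement is a conjugation by a rotation block, so $\exp(\imath\phi\bA_i^\mcS)$ has cost $2$ as well.

Anticommuting Pauli strings $\bA$ and $\bB$ satisfy
\begin{equation}\label{eq:conj}
e^{\imath\pi\bB/4}\,\bA\,e^{-\imath\pi\bB/4}=\imath\bB\bA.
\end{equation}
If $|\mcS|$ is odd and $i\notin\mcS$, then $\bA_i^\mcS$ and $\bA_i$ anticommute and $\imath\bA_i^\mcS\bA_i=\pm\bY^\mcS$. Hence $\exp(\imath\phi\bY^\mcS)$ has cost $6$ whenever $\mcS$ is a proper subset of the qubits and has odd size.

\emph{Step 2: A logical register.} We encode complex amplitudes by real ones, in a variant of~\cite{RG} adapted to $\bE$. If $n$ is odd, let $\mcI=\{1,\ldots,n-1\}$. If $n$ is even, let $\mcI=\{1,\ldots,n-2\}$ and denote qubit $n-1$ by $\star$. In both cases $|\mcI|$ is even, so
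\[\bG:=\bY_0\bY^\mcI\]
has purely imaginary entries. Its $+1$ eigenspace $\mcV$ has complex dimension $2^{n-1}$. Define
\[\Phi:\mathbb{R}^N\to\mcV,\qquad\Phi\bv:=(\bv+\bG\bv)/\sqrt2.\]
The two summands are real and purely imaginary, respectively. So $\Phi$ is injective and preserves norms. If a real matrix $\bQ$ commutes with $\bG$, then $\Phi\bQ\bv=\bQ\Phi\bv$.

For $i\in\mcI$, set
\[\bar\bX_i:=\bX_i\bZ_0,\qquad\bar\bY_i:=\bY_i,\qquad\bar\bZ_i:=\bZ_i\bZ_0.\]
On qubit $\star$, let the barred matrices be the ordinary Pauli matrices. The barred matrices commute with $\bG$ and obey the Pauli relations of $n-1$ qubits. The unit vector $\ket{\bar0}:=\Phi\ket0$ is fixed by all $\bar\bZ_i$. The vectors $\prod_i\bar\bX_i^{z_i}\ket{\bar0}$ thus form an orthonormal basis that identifies $\mcV$ with a register of $n-1$ logical qubits.

For each physical basis state $\ket z$, the vector $\Phi\ket z$ is a joint eigenvector of the $\bar\bZ_i$, and so a multiple of a logical basis state. Consequently, $\Phi$ maps $K$-sparse vectors to $K$-sparse logical vectors.

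\emph{Step 3: Logical moves.} Each matrix constructed in this step is real and commutes with $\bG$. Simultaneous rotations about the $\bar\bY_i$ have cost zero. For $i\in\mcI$, the strings $\bA_0^\mcI$ and $\bA_i$ anticommute at the $|\mcI|+1$ positions of $\mcI\cup\{0\}$. Hence they anticommute, and
\[\imath\bA_0^\mcI\bA_i=\pm\bX_0\bZ_i\bY^{\mcI\setminus\{i\}}=\pm\bar\bX_i\bG.\]
The conjugating string $\bA_0^\mcI$ is the same for all $i$. By~\eqref{eq:conj}, the matrix $\prod_{i\in\mcI}\exp(\imath\phi_i\bar\bX_i\bG)$ has cost $6$. On $\mcV$ it performs simultaneous rotations about the $\bar\bX_i$. If $n$ is even, then
\[\bE\bG\bE=\prod_{i\neq\star}\bA_i=\pm\bG\bZ_\star.\]
Thus $\bE\exp(\imath\phi\bG)\bE$ has cost $8$ and acts on $\mcV$ as a rotation about $\bar\bZ_\star$. By Euler decomposition, any logical tensor product of $SU(2)$ matrices is realized at cost $14$.

Next consider a rotation about $\bar\bY^\mcS=\bY^\mcS$ for nonempty $\mcS\subseteq\{1,\ldots,n-1\}$. If $|\mcS|$ is odd, Step~1 realizes it at cost $6$. If $|\mcS|$ is even, use $\bY^\mcS\bG=\bY^{\mcS'}$, which acts identically on $\mcV$. The set $\mcS'$ has odd size. It is therefore proper for even $n$, while for odd $n$ it is the complement of $\mcS$. So Step~1 applies again. Every non-identity Pauli string is conjugate to some $\bar\bY^\mcS$ under a tensor product of $SU(2)$ matrices. Hence every move is realized, up to a global phase, at cost $14+6+14=34$.

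\emph{Step 4: Conclusion.} Let $\bp$ be a $K$-sparse PMF and $\bv$ its entrywise square root. By hypothesis, $\Phi\bv$ is obtained from $\ket{\bar0}$ by at most $T$ logical moves. The global phases omitted in Step~3 are restored by one initial rotation about $\bar\bZ_1$. We obtain a real matrix $\bQ$ of cost $34(T+1)$ with
\[\Phi\bQ\ket0=\bQ\ket{\bar0}=\Phi\bv.\]
Injectivity gives $\bQ\ket0=\bv$, so $\bp\in\mcP_d$ for $d\geq35(T+1)$.

\section{Proof of Lemma~\ref{le:erase}}

For disjoint sets of qubits $\mcS$ and $\mcT$, the matrix
\begin{equation}\label{eq:parity}
\bC=\exp\left(\tfrac{\imath\pi}{4}(\bI-\bX^\mcT)(\bI-\bZ^\mcS)\right)
\end{equation}
flips all bits in $\mcT$ if the bits in $\mcS$ have odd parity, and does nothing otherwise. Expanding the exponent shows that it takes at most four moves. The CNOT gate is a special case. Since $\bC\bZ_i\bC=\bZ_i\bZ^\mcS$ for $i\in\mcT$, the matrix
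\begin{equation}\label{eq:star}
\prod_{i\in\mcT}\exp(\imath\phi_i\bZ_i\bZ^\mcS)
\end{equation}
takes $O(1)$ moves for any angles.

A \emph{multiplexer} has a control register and a disjoint set of target qubits. When the control holds $u$, it applies a prescribed $\bU_i(u)\in SU(2)$ to each target $i$. The next lemma adapts the Walsh expansion of~\cite{mottonen} and the grouping of parities of~\cite{sun}.

\begin{lemma}\label{le:mux}
A multiplexer with $w$ control qubits takes $O(2^w)$ moves for any number of targets. With one target, it takes $O(2^w/(w+1))$ moves.
\end{lemma}

\begin{proof}
By Euler decomposition, it suffices to treat $\bU_i(u)=\exp(\imath\phi_i(u)\bZ_i)$. Expand each function $\phi_i$ in the Walsh basis, whose elements are indexed by subsets $\mcS$ of the controls. The multiplexer becomes a product of $2^w$ commuting matrices of the form~\eqref{eq:star}. This proves the first claim.

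Now let there be one target $i$, and let $w\geq1$. Split the controls into a first part of $r=\lceil w/2\rceil$ qubits and the rest, and write $\mcS=\mcS'\cup\mcS''$ accordingly. We must rotate about each $\bZ^{\mcS'}\bZ^{\mcS''}\bZ_i$. The rotations with $\mcS'=\emptyset$ take $2^{w-r}$ moves.

The nonzero vectors of $\mathbb{F}_2^r$ split into $\lceil(2^r-1)/r\rceil$ linearly independent families. Indeed, they can be listed as the powers of a primitive element of $\mathbb{F}_{2^r}$, and any $r$ consecutive powers are independent. For each family, $O(r^2)$ CNOT gates on the first part turn the corresponding strings $\bZ^{\mcS'}$ into $\bZ$ matrices on distinct qubits. For each $\mcS''$, the rotations of the family then form one matrix of type~\eqref{eq:star}. Afterwards, the CNOT gates are undone. The total number of moves is
\[2^{w-r}+O(2^r/r)\cdot O(r^2+2^{w-r})=O(2^w/w).\qedhere\]
\end{proof}

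The second auxiliary result multiplies stored angles by integers. Let $q\geq 2$ be a power of two. Consider a set of targets and two further registers, one of $2\log q$ qubits holding a point $a\in\mathbb{F}_q^2$, and one holding a string $u$. Each target $i$ has a multiplier $\mu_i\in\{0,\ldots,q\}$, which is a function of the basis values of the non-target qubits. A \emph{read} is a multiplexer controlled by $u$ alone. A \emph{toggle} applies to each target $i$ one of $\bI$ and $\pm\imath\bX_i$, selected by $(a,\mu_i)$.

\begin{lemma}\label{le:multiply}
For any real functions $\phi_i(a,u)$, the diagonal unitary
\begin{equation}\label{eq:multiply}
\prod_i\exp\left(\imath\mu_i\phi_i(a,u)\bZ_i\right)
\end{equation}
is a product of $O(q^2)$ reads and toggles.
\end{lemma}

\begin{proof}
Let $\alpha$ range over the $q^2+q$ lines and the $q^2$ points of the affine plane $\mathbb{F}_q^2$. Define
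\[\tau_{\alpha,i}(u):=\begin{cases}\sum_{a'\in\alpha}\phi_i(a',u),&\alpha\text{ is a line}\\-\phi_i(\alpha,u),&\alpha\text{ is a point.}\end{cases}\]
For each $(a,\mu)$, fix $\mu$ of the $q+1$ lines through $a$. Set $e_\alpha(a,\mu)=1$ if $\alpha$ is one of these lines, or a point other than $a$ on one of them. Set $e_\alpha(a,\mu)=0$ otherwise. The chosen lines meet only at $a$, so
\begin{equation}\label{eq:code}
\mu\,\phi_i(a,u)=\sum_\alpha e_\alpha(a,\mu)\,\tau_{\alpha,i}(u).
\end{equation}
For $e\in\{0,1\}$ and real $\tau$, we have
\[\exp(\imath e\tau\bZ)=\exp(\tfrac{\imath\tau}{2}\bZ)\,(\imath\bX)^e\exp(-\tfrac{\imath\tau}{2}\bZ)\,(-\imath\bX)^e.\]
Fix the basis values of the non-target qubits, which reads and toggles do not alter. The last identity shows that the term $\alpha$ of~\eqref{eq:code} is applied to all targets by two reads and two toggles.
\end{proof}

We now prove Lemma~\ref{le:erase}. The multiplexer applying $(\imath\bX_i)^{y_i(j)}$ to each data qubit $i$ has the required properties and takes $O(2^k)$ moves. We may therefore assume that $k$ exceeds any fixed constant, which in part b) may depend on $\delta$.

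\emph{Part a).} Let $q=2^{\lfloor k/5\rfloor}$, and let $\rho_1<\rho_2<\cdots$ be the odd primes. Let $b$ be the largest power of two with $\rho_1\cdots\rho_b\leq q$. Then $b\leq k$ and $\rho_1\cdots\rho_{2b}>q$. Since $\rho_l=O(l^2)$ by Chebyshev's estimate, we get $b=\Omega(k/\log k)$.

Split the address as $j=(a,l,u)$, where $a\in\mathbb{F}_q^2$, $l\in\{1,\ldots,b\}$, and $u$ takes $2^k/(q^2b)$ values. The targets are the data qubits. Pack $b$ data bits into each angle by setting
\[\phi_i(a,u):=2\pi\sum_{l'=1}^b\frac{y_i(a,l',u)}{\rho_{l'}}.\]
Let $\nu_l$ be the integer nearest to $\rho_l/4$. By the Chinese remainder theorem, there is $\mu(l)\in\{0,\ldots,q-1\}$ congruent to $\nu_l$ modulo $\rho_l$ and divisible by the other $b-1$ primes. With $\beta_l:=2\pi\nu_l/\rho_l$, it satisfies
\[\mu(l)\,\phi_i(a,u)\equiv y_i(j)\,\beta_l\pmod{2\pi}.\]
Lemma~\ref{le:multiply} with $\mu_i=\mu(l)$ thus implements
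\[\bD:=\prod_i\exp(\imath y_i(j)\beta_l\bZ_i).\]
By Lemma~\ref{le:mux}, a read takes $O(2^k/(q^2b))$ moves. A toggle is a multiplexer controlled by $(a,l)$ and takes $O(q^2b)$ moves. Hence $\bD$ takes
\[O(2^k/b+q^4b)=O(2^k\log k/k)\]
moves.

It remains to turn $\bD$ into exact bit flips, which we do with a composite rotation of two pulses; cf.~\cite{levitt}. Because $|\beta_l-\pi/2|=\pi/(2\rho_l)\leq\pi/6$, there is an angle $\gamma_l$ with $\cos\gamma_l=\cot^2\beta_l$. Choose $\bU_l\in SU(2)$ with $\bU_l\bZ\bU_l^{-1}=\cos\gamma_l\,\bZ+\sin\gamma_l\,\bX$. The matrix $e^{\imath\beta_l\bZ}\bU_le^{\imath\beta_l\bZ}\bU_l^{-1}$ lies in $SU(2)$ and has trace
\[2(\cos^2\beta_l-\sin^2\beta_l\cos\gamma_l)=0.\]
It is therefore conjugate to $\imath\bX$ by some $\bV_l\in SU(2)$. For both $y=0$ and $y=1$, we then have
\[\bV_l\,e^{\imath y\beta_l\bZ}\,\bU_l\,e^{\imath y\beta_l\bZ}\,\bU_l^{-1}\bV_l^{-1}=(\imath\bX)^y.\]
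So two applications of $\bD$, interleaved with three multiplexers controlled by $l$, apply $(\imath\bX_i)^{y_i(j)}$ to every data qubit. These multiplexers take $O(b)$ moves, which proves part a).

\emph{Part b).} Now let $b$ be the largest power of two not exceeding $\delta k/10$, and let $q=2^b$. Split the address as $j=(a,l,u)$ in the same way. Divide the data into cells of $2b$ qubits and a remainder of fewer than $2b$ qubits. We erase the first halves of all cells simultaneously, by addition in the Fourier basis~\cite{draper}.

Apply the Fourier transform over $\mathbb{Z}_q$ to the first half of each cell. This takes $O(b^2)$ moves per cell. Let $v\in\{0,\ldots,q-1\}$ denote the basis value of the first half of a given cell after the transform. The targets are the qubits in the second halves, indexed within each cell by $i\in\{1,\ldots,b\}$. For an integer function $g(j)$, chosen separately for each cell, set
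\[\mu_i:=\begin{cases}v,&i=l\\0,&i\neq l\end{cases}\qquad\phi_i(a,u):=\frac{2\pi g(a,i,u)}{q}.\]
In~\eqref{eq:multiply}, the cell contributes the phase $\exp(2\pi\imath\,v\sigma g(j)/q)$, where $\sigma=\pm1$ is the eigenvalue of $\bZ$ on its $l$-th target. After the inverse Fourier transforms, the net effect is to add $\sigma g(j)$ modulo $q$ to the first half. This is a permutation of basis states that changes neither the address nor the second halves. On the state $\ket{j,y(j)}$, both $\sigma$ and the content of the first half are determined by $j$. We can thus choose $g(j)$ so that the first half becomes zero.

A read takes $O(2^k/(q^2b))$ moves for all cells together. Within one cell, a toggle is a multiplexer controlled by $(a,l,v)$ and takes $O(q^3b)$ moves. Over all cells, it takes $O(nq^3)$ moves. Including the Fourier transforms, the total is
\[O(2^k/b+nq^5)=O_\delta(2^k/k)\]
because $b>\delta k/20$ and $nq^5\leq2^{(1-\delta/2)k}$. Exchanging the roles of the halves and repeating the construction for the updated strings erases the cells entirely.

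If the remainder is a single qubit, erase it by a multiplexer with one target, in $O(2^k/k)$ moves. If it is larger, divide it into two nonempty parts of at most $b$ qubits and erase them in turn. For a part of $b'$ qubits, use the Fourier transform over $\mathbb{Z}_{2^{b'}}$ and take one qubit of the other part as the only target. Split the address as $j=(a,u)$, and use the multiplier $v$ and the angle $2\pi g(j)/2^{b'}$. As before, this adds $\sigma g(j)$ modulo $2^{b'}$. A read now takes $O(2^k/(q^2k))$ moves by the second claim of Lemma~\ref{le:mux}, and a toggle takes $O(q^3)$ moves. The remainder therefore takes $O(2^k/k+q^5)$ moves, which completes the proof.

\section{Proof of Lemma~\ref{le:sparse}}

The inverse of a move is a move, so it suffices to map the given state to $\ket0$. As in~\cite{GH}, we shrink the support by merging pairs of amplitudes. Many pairs are isolated at once by random linear hashing, in the manner of~\cite{VV}. We describe one round, applied to a state whose support has $K'\geq2$ strings.

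\emph{Step 1: Finding pairs.} Choose $s$ with $2K'\leq2^s<4K'$. Draw independent uniformly random linear maps $h:\mathbb{F}_2^n\to\mathbb{F}_2^s$ and $h_0:\mathbb{F}_2^n\to\mathbb{F}_2$. Call a pair $\{z,z'\}$ of support strings \emph{good} if $h(z)=h(z')$, $h_0(z)\neq h_0(z')$, and no third support string has the same value of $h$.

For distinct $z,z',z''$, the vectors $z+z'$ and $z+z''$ are linearly independent over $\mathbb{F}_2$, so their images under $h$ are independent and uniform. A pair is therefore good with probability at least
\[2^{-s-1}\left(1-(K'-2)2^{-s}\right)\geq2^{-s-2}>\frac{1}{16K'}.\]
Fix $h$ and $h_0$ with at least $(K'-1)/32$ good pairs. Distinct good pairs have distinct values of $h$. Replace the rows of $h$ by a basis of their span, which does not change the good pairs. Since a good pair exists, $h_0$ is not in this span. Hence $(h,h_0)$ consists of $k\leq s+1$ independent linear forms, and $2^k<8K'$.

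\emph{Step 2: Changing coordinates.} Choose $k$ qubits whose columns in the matrix of $(h,h_0)$ form an invertible submatrix. Apply this submatrix to them by $O(k^2)$ CNOT gates. Then add the contributions of the other qubits by $k$ gates of type~\eqref{eq:parity}. The chosen qubits now hold the address $j=(h(z),h_0(z))$, and the others form the data register.

\emph{Step 3: Merging.} A string in a good pair is the only support string at its address $j$. Let $y(j)$ be its data, and set $y(j)=0$ at all other addresses. Apply Lemma~\ref{le:erase}, which preserves addresses and the size of the support. The two strings of each good pair now differ only in the qubit holding $h_0$.

Apply a multiplexer with this qubit as its only target and the $k-1$ qubits holding $h$ as controls. At the value of $h$ of a good pair, use a matrix in $SU(2)$ that sends one of the two amplitudes to zero. At all other values, use the identity. The new support size $K''$ satisfies
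\begin{equation}\label{eq:decay}
K''-1\leq\tfrac{31}{32}(K'-1).
\end{equation}

\emph{Counting moves.} By~\eqref{eq:decay}, the support has a single string after $O(\log K)$ rounds, and the values of $K'$ sum to $O(K)$. One more move then gives $\ket0$. Step~2 takes $O(\log^3K)$ moves over all rounds, and Step~3 always takes $O(2^k)$ moves per round. This settles the case of bounded $K$, so let $K$ be large.

The rounds with $2^k\leq K/\log^2K$ contribute $O(K/\log K)$ moves in total. In every other round,
\[\log K-2\log\log K<k<\log K+3.\]
By Lemma~\ref{le:erase}a) and Lemma~\ref{le:mux}, Step~3 of such a round takes $O(K'\log\log K/\log K)$ moves. If $n\leq K^{1-\delta}$ and $K$ is large in terms of $\delta$, then $n\leq2^{(1-\delta/2)k}$, and Lemma~\ref{le:erase}b) improves this to $O_\delta(K'/\log K)$. Summing over the rounds proves both claims.

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

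Apply Lemma~\ref{le:sparse} on $n-1$ qubits with $K=M+1$, followed by Lemma~\ref{le:simulate}. For suitable $C$ and $C_\delta$, either condition in~\eqref{eq:depth} ensures that $\mcP_d$ contains all $(M+1)$-sparse PMFs.

The feasible set of~\eqref{eq:lp} is a nonempty polytope, so one of its vertices $\bp^*$ is optimal. At a vertex, $N$ linearly independent constraints are active. At most $M+1$ of them come from $\bF^\top\bp\leq\bzero$ and $\bone^\top\bp=1$, and each of the others sets an entry to zero. Thus $\bp^*$ is $(M+1)$-sparse and equals $\bp(\btheta^*)$ for some $\btheta^*$. This gives $P_\theta^*\leq P^*$, so equality holds throughout~\eqref{eq:chain}.

If $\blambda^*$ is an optimal multiplier vector of~\eqref{eq:lp}, then $(\bp^*,\blambda^*)$ is a saddle point of the Lagrangian function of the LP. It remains one when $\mcP$ is restricted to $\mcP_d$, so $(\btheta^*,\blambda^*)$ is a saddle point of $\mcL_\theta$. At any saddle point $(\btheta,\blambda)$, the vector $\btheta$ solves~\eqref{eq:var}. Hence $\bp(\btheta)$ is feasible and has objective value $P^*$.

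To verify Remark~\ref{re:one}, note that for $M=1$ the vertex $\bp^*$ is supported within two distinct strings $z$ and $z'$. Let $i$ be one position where they differ, and let $\mcS$ contain the other such positions. In the notation of Appendix~\ref{app:simulate},
\[\exp(\imath\phi\bA_i^\mcS)\ket z=\cos\phi\ket z\pm\sin\phi\ket{z'}.\]
This rotation has cost $2$, and one rotation block prepares $\ket z$. Hence $\bp^*\in\mcP_3$.

\section{Proof of Theorem~\ref{th:converse}}\label{app:converse}

Given a set $\mcS$ of $M$ strings and caps $\kappa_z>0$, consider
\begin{align}\label{eq:hard}
\min_{\bp\in\mcP}~&~\sum_{z\notin\mcS}p_z\\
\mathrm{s.to}~&~(\be_z-\kappa_z\bone)^\top\bp\leq0,\quad z\in\mcS.\nonumber
\end{align}
Any corner outside $\mcS$ is strictly feasible and belongs to $\mcP_d$. Lemma~\ref{le:dual} gives $D_\theta^*=P^*$, so it remains to choose $\mcS$ and the caps. The inequality $1\leq cM/\log M$ forces $M\geq1/c$. By taking $c$ small, we may thus assume that $M$ and $n>\log M$ exceed any fixed constant.

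Suppose first that $M>\sqrt N$. Then $n<2\log M$, and so $nd<2cM<M$. For any $\mcS$, the smooth map $\btheta\mapsto(p_z(\btheta))_{z\in\mcS}$ has an image of measure zero in $\mathbb{R}^M$. Choose a positive vector of caps outside this image with sum less than one. A PMF solves~\eqref{eq:hard} exactly when $p_z=\kappa_z$ on $\mcS$. No member of the compact set $\mcP_d$ does so, and hence $P_\theta^*>P^*$.

From now on, let $M\leq\sqrt N$. Call $z$ \emph{heavy} for $\btheta$ if $p_z(\btheta)\geq1/(4M)$. Let $K=\lceil M/8\rceil$, and let $\mcH$ be the set of ordered $K$-tuples of strings that are all heavy for a common $\btheta$. We claim that
\begin{equation}\label{eq:count}
\log|\mcH|\leq\tfrac34nK.
\end{equation}
Both cases below use the fact that changing one angle by $\Delta$ changes its gate by at most $|\Delta|$ in operator norm.

\emph{Case $n\leq M$.} Here a discretization as in~\cite{LiLuo} suffices. Round every angle to a uniform grid on the circle with $\lceil4\pi nd\sqrt M\rceil\leq M^3$ points. The state changes by at most $1/(4\sqrt M)$ in norm. Every heavy string therefore has amplitude at least $1/(4\sqrt M)$ in modulus in the rounded state, and at most $16M$ strings have this property. Consequently,
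\begin{align*}
\log|\mcH|&\leq3nd\log M+K\log(16M)\\
&\leq nK\left(24c+\tfrac4n+\tfrac12\right)
\end{align*}
which implies~\eqref{eq:count}.

\emph{Case $n>M$.} A grid whose size grows with $n$ is now too fine, so we decode each qubit separately. Let $\bS$ be the phase gate with diagonal $(1,\imath)$. On strings of Hamming weight $w$, the matrix $\bE$ equals
\[(-1)^{w(w-1)/2}=\sqrt2\cos(\pi w/2-\pi/4).\]
This gives the following decomposition, of a kind familiar from collective gates~\cite{MS}:
\[\bE=\tfrac{1}{\sqrt2}\left(e^{-\imath\pi/4}\bS^{\otimes n}+e^{\imath\pi/4}(\bS^{-1})^{\otimes n}\right).\]
Thus $\ket{\bx(\btheta)}$ is a linear combination of $2^{d-1}$ product states $\bigotimes_i\ket{\psi_{i,\sigma}}$, indexed by $\sigma\in\{\pm1\}^{d-1}$. The coefficients have modulus $2^{-(d-1)/2}$, and
\[\ket{\psi_{i,\sigma}}=e^{-\imath\theta_{d,i}\bY}\bS^{\sigma_{d-1}}\cdots\bS^{\sigma_1}e^{-\imath\theta_{1,i}\bY}\ket0\]
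depends only on $\sigma$ and the $d$ angles of qubit $i$. By the triangle inequality, each heavy $z$ has a $\sigma$ with
\[\prod_i|\braket{z_i|\psi_{i,\sigma}}|\geq2^{-(d+1+\log M)/2}.\]
Every factor is at most one. Hence at most $2(d+1+\log M)\leq n/100$ factors are smaller than $2^{-1/4}$.

Round every angle to a uniform grid of $32d$ points. Each $\ket{\psi_{i,\sigma}}$ changes by at most $\pi/32$, and $2^{-1/4}-\pi/32>2^{-1/2}$. So at all but $n/100$ positions, $z_i$ is the strictly more likely outcome of the rounded single-qubit state.

A tuple in $\mcH$ is therefore determined by the rounded angles together with, for each of its strings, the vector $\sigma$ and the set of positions where this prediction fails. Ties in the prediction are resolved as zero. The binary entropy of $1/100$ is below $1/10$, so there are at most $2^{n/10}$ such sets. Using $32d\leq M$ and $d\leq n/100$, we obtain
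\begin{align*}
\log|\mcH|&\leq nd\log(32d)+K(d+n/10)\\
&\leq nK(8c+0.11)
\end{align*}
and~\eqref{eq:count} follows again.

\emph{Choosing the LP.} Draw $M$ strings independently and uniformly. Two of them coincide with probability at most $\binom M2/N<1/2$. By~\eqref{eq:count}, some $K$ of them form a tuple in $\mcH$ with probability at most $2^M2^{-nK/4}<1/2$, provided $n\geq64$. There is thus a set $\mcS$ of $M$ distinct strings such that
\begin{equation}\label{eq:few}
|\{z\in\mcS:~z\text{ is heavy for }\btheta\}|<M/8\quad\text{for all }\btheta.
\end{equation}
Take $\kappa_z=2/M$ in~\eqref{eq:hard}. The uniform PMF on $\mcS$ is feasible, so $P^*=0$. By~\eqref{eq:few}, every feasible $\btheta$ satisfies
\[\sum_{z\in\mcS}p_z(\btheta)\leq\frac M8\cdot\frac2M+M\cdot\frac1{4M}=\frac12.\]
Hence $P_\theta^*\geq1/2$.

\section{Proof of Theorem~\ref{th:fixed}}

As $d$ grows, $K_d\log\log K_d/\log K_d=(c_1+o(1))d$. Choose $c_1<\min\{1/C,\,c/4\}$ and then $d_0$ large. By Theorem~\ref{th:exact}, the set $\mcP_d$ contains all $K_d$-sparse PMFs.

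\emph{Part a).} Round the entries of any PMF up or down to multiples of $1/K_d$ so that their sum remains one. The result is $K_d$-sparse and lies within $\ell_\infty$-distance $1/K_d$ of the original. This proves the first claim.

For the second, let $M=\lceil(2/c)\,d\log d\rceil$. For large $d$ we have $M\leq d^{3/2}\leq\sqrt N$, and hence $d\leq cM/\log M$. Appendix~\ref{app:converse} supplies a set $\mcS$ satisfying~\eqref{eq:few}. Every $\btheta$ leaves some string of $\mcS$ not heavy. The $\ell_\infty$-distance of $\bp(\btheta)$ from the uniform PMF on $\mcS$ is therefore at least
\[\frac{3}{4M}\geq\frac{c}{4d\log d}\geq\frac{c_1}{d\log d}.\]

\emph{Part b).} We sparsify by sampling, as in~\cite{althofer}. Let $\tilde\bp$ solve~\eqref{eq:tight} at level $\eta R$, and let $\hat\bp$ be the empirical PMF of $K_d$ independent samples from $\tilde\bp$. For $m=0,\ldots,M$, Hoeffding's inequality gives
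\[\Pr\left(\bef_m^\top(\hat\bp-\tilde\bp)>\eta R_m\right)\leq e^{-2K_d\eta^2}=\frac1{M+2}.\]
Some outcome avoids all $M+1$ events. For that outcome, $\bF^\top\hat\bp\leq\bzero$ and $\bef_0^\top\hat\bp\leq V(\eta R)+\eta R_0$. Being $K_d$-sparse, $\hat\bp$ belongs to $\mcP_d$. The claim now follows from~\eqref{eq:chain} and from~\eqref{eq:sens} with $s=\eta R$.

\end{document}
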